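# Four Regimes of $k$-Kemeny Diversity in Hereditary Classes of Domains

Claude

*Autonomous unpublished manuscript*

> **Abstract:** The $k$-Kemeny score of an election is the total swap distance from its votes to the best $k$ rankings, and its decay with $k$ measures diversity. We classify this decay for every hereditary class of preference domains. Let $\delta(k)$ be the largest score, per voter and per pair of candidates, that elections from the class reach as the number of candidates tends to infinity. Then $\delta(k)$ is always at least $1/4$, or is asymptotic to $\gamma/\log_2 k$ for a constant $\gamma>0$, or lies between constant multiples of two negative powers of $k$, or is eventually zero. Four explicit families of domains characterize the first two cases. The constant $\gamma$ equals a combinatorial dimension of the class up to absolute factors, and its least possible value is $0.029\ldots$ Finally, unless $\mathrm P=\mathrm{NP}$, the normalized score (with $k$ in the input) can be efficiently approximated to every fixed additive error exactly when the class is not of the first kind.

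## 1 Introduction

In an *ordinal election* each voter ranks the candidates, and a *structured domain* specifies which rankings are allowed. Faliszewski et al. [2025] proposed to compare domains by their $k$-Kemeny scores: a collection of votes is diverse if no $k$ rankings represent it well. They evaluated nine domains numerically, mostly for eight candidates, and found the caterpillar group-separable domain to be the most diverse.

Their work raises three questions that experiments cannot settle:

1. Which kinds of diversity are possible at all? In principle, each new restriction could make the scores decay at its own rate.
2. What structure makes a domain diverse? Size does not explain it, since the caterpillar and single-peaked domains have equally many votes.
3. Can the scores for different $k$ be summarized by one number, without choosing arbitrary weights?

We answer these questions asymptotically for all *hereditary* classes, that is, classes closed under deleting votes and under deleting or renaming candidates. Being single-peaked, single-crossing, group-separable, $d$-Euclidean or Condorcet is hereditary, as is every property defined by forbidden configurations. We study $\delta(k)$, the $k$-Kemeny score per voter and per pair of candidates of the most diverse elections in the class, as the number of candidates grows.

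### 1.1 Our Contributions

First, we show that there are exactly four regimes (Theorem 3.1). Logarithms are binary.

| Regime | Behavior of $\delta(k)$ | Examples |
|---|---|---|
| I | $\delta(k)\ge 1/4$ for all $k$ | caterpillar group-separable |
| II | $\delta(k)=(\gamma+o(1))/\log k$ | single-peaked, single-peaked on a circle |
| III | $\Omega(k^{-2})\le\delta(k)\le O(k^{-c})$ for some $c>0$ | single-crossing, $d$-Euclidean |
| IV | $\delta(k)=0$ for large $k$ | domains of bounded size |

Thus no hereditary class has a rate such as $1/\sqrt{\log k}$, $1/\log^2k$ or $k^{-3}$. Two explicit families of domains are responsible for regime I, and two more for regime II. Among Condorcet domains, caterpillars are the only cause of regime I.

Second, we study the number $\gamma=\lim_k\delta(k)\log k$, whose existence is part of the result. We define the *local dimension* $\ell$ of a class and prove that
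$$\gamma_0\,\ell\;\le\;\gamma\;\le\;63\,\ell,\qquad\text{where}\quad \gamma_0=\tfrac12\max_{0\le\alpha\le1/2}\alpha\,(1-h(\alpha))=0.029\ldots$$
and $h$ is the binary entropy function. The value $\gamma_0$ is attained.

Third, we show that the border of regime I is also computational. With $k$ in the input, approximating the normalized score to some fixed additive error is NP-hard in regime I. In the other regimes, every fixed error is achievable in polynomial time.

These results concern many candidates and the most diverse elections that a class permits. They do not predict the order of domains for eight candidates, and a particular statistical culture may be less diverse than its class. Full proofs are in the appendix.

### 1.2 Related Work

The $k$-Kemeny score was introduced by Faliszewski et al. [2023], and the closest work is that of Faliszewski et al. [2025]. Besides their experiments, they show that exact computation is NP-hard for $k=2$ on single-peaked and on group-separable elections. Faliszewski et al. [2026a,b] study *outer* diversity, which is based on the distance from a random ranking to the domain, and find its limit for several particular domains. Ammann and Puppe [2025] and Karpov et al. [2024] measure diversity by counting substructures. We know of no earlier classification of the decay of $k$-Kemeny scores.

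Covering the set of *all* rankings in swap distance was studied by Wang et al. [2014], Farnoud et al. [2014] and Mao et al. [2017]. Cibulka and Kynčl [2011] bound the cardinality of sets of permutations under a different VC-type condition. Gaps in the possible *sizes* of hereditary classes are a classic theme [Balogh et al., 2000].

Several of our ideas have a history elsewhere. Bounded VC dimension yields small covers [Dudley, 1978; Haussler, 1995], and Lovász and Szegedy [2010] use this for graphs that exclude a pattern. Our Lemma A.5 adapts Dudley's sampling argument. Theorem 3.3 is analogous to the entropy bound of order $1/\varepsilon$ for monotone functions [Birman and Solomjak, 1967]. Caterpillars and riffles correspond to the wedge and parallel alternations of permutation pattern theory (see Albert et al. [2005]). The constant $\gamma_0$ comes from Shannon's rate-distortion function of a fair bit. Multiplicative hardness of $k$-median in $\ell_1$ was studied by Cohen-Addad and Karthik [2019].

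## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. A *vote* is a strict ranking of a candidate set $C$, and $m=|C|$. For disjoint sets $A,B\subseteq C$, the notation $A\succ B$ means that all of $A$ is ranked above all of $B$. The *swap distance* $\mathrm{swap}(u,v)$ counts the pairs that $u$ and $v$ order differently. Their *relative distance* is $\mathrm{swap}(u,v)/\binom m2$.

A set family *shatters* a set $Y$ if every subset of $Y$ is the intersection of $Y$ with a member of the family. Its *VC dimension* is the largest size of a shattered set.

### 2.1 Elections

An *election* $E=(C,V)$ has a nonempty multiset $V$ of votes. Its *relative $k$-Kemeny score* is
$$\bar\kappa_E(k)=\frac1{|V|\binom m2}\;\min_{r_1,\dots,r_k}\;\sum_{v\in V}\min_{i\in[k]}\mathrm{swap}(v,r_i).$$
The *centers* $r_1,\dots,r_k$ are arbitrary rankings of $C$.

### 2.2 Structured Domains

A *domain* is a nonempty set of votes over one candidate set. A class $\mathcal C$ of domains is *hereditary* if it is closed under renaming candidates, deleting candidates and deleting votes. We always assume that it has domains with arbitrarily many candidates. An election is *from* $\mathcal C$ if its distinct votes form a domain in $\mathcal C$.

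**Definition 2.1.** The *diversity function* of $\mathcal C$ is
$$\delta(k)=\delta_{\mathcal C}(k)=\limsup_{m\to\infty}\;\sup\{\bar\kappa_E(k): E\text{ is from }\mathcal C\text{ and has }m\text{ candidates}\}.$$

We need four families of domains. The first two use an axis $c_1,\dots,c_m$.

- **Caterpillar ($\mathrm{CAT}_m$).** For each $S\subseteq C$, a vote lists $S$ in the axis order and then $C\setminus S$ in the opposite order. This is the caterpillar group-separable domain, GS/cat.
- **Riffle ($\mathrm{RIF}_m$).** For each $S\subseteq C$, a vote lists $S$ and then $C\setminus S$, both in the axis order. These are approval ballots with common tie-breaking.
- **Reversal ($\mathrm{REV}_{t,s}$).** A base ranking is cut into $t$ consecutive groups of $s$ candidates. Each group may independently be reversed in place.
- **Exchange ($\mathrm{EXC}_{t,s}$).** A base ranking is cut into $t$ consecutive groups of $2s$ candidates. In each group the two halves may independently trade places, keeping their internal orders.

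We also refer to the following standard domains.

- **Single-Peaked.** Given a graph on $C$, every top segment of every vote induces a connected subgraph. A path gives SP, a cycle gives SPOC, and a path with two leaves attached at each end gives SP/DF.
- **Single-Crossing (SC).** The votes can be listed so that each pair of candidates changes its order at most once.
- **$d$-Euclidean.** Candidates and voters are points in $\mathbb R^d$, and voters rank by distance.
- **Balanced Group-Separable (GS/bal).** The votes are the leaf orders of a balanced binary tree, where each node may order its children either way.
- **Condorcet and Peak-Pit.** A domain is Condorcet if no three of its votes form a majority cycle. It is peak-pit if every triple of candidates has a member that is never first, or one that is never last, within that triple.

### 2.3 Two Dimensions

Let $U_v(z)$ be the set of candidates that $v$ ranks above $z$.

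**Definition 2.2.** The *pivot dimension* of a domain $\mathcal D$ is the largest VC dimension of $\{U_v(z):v\in\mathcal D\}$ over all *pivots* $z\in C$.

In other words, it is the number of candidates that can be put independently on either side of one candidate. The next notion asks for this freedom in many places at once, and for whole blocks of candidates.

**Definition 2.3.** A *$(t,d,s)$-array* in a domain consists of disjoint $s$-element sets $Z_i$ and $A_{ij}$, for $i\in[t]$ and $j\in[d]$, with the following property. For each $\sigma\in\{0,1\}^{t\times d}$, some vote ranks $A_{ij}\succ Z_i$ whenever $\sigma_{ij}=1$ and $Z_i\succ A_{ij}$ whenever $\sigma_{ij}=0$.

The *local dimension* $\ell(\mathcal C)\in\{0,1,\dots,\infty\}$ is the supremum of those $d\ge1$ for which domains in $\mathcal C$ have $(t,d,s)$-arrays for all $t$ and $s$. It is $0$ if there is no such $d$.

For example, consider the domains whose votes are merges of $d+1$ fixed disjoint lists. A set shattered by a pivot avoids the pivot's list and meets each other list at most once, so the pivot dimension is at most $d$. Cutting each list into $t$ blocks gives arrays, so the local dimension is exactly $d$.

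## 3 Diversity of Hereditary Classes

The following classification is our main result.

**Theorem 3.1.** *Every hereditary class $\mathcal C$ is in exactly one of the following regimes.*

- **I.** *It contains all caterpillars or all riffles. Then $\delta(k)\ge1/4$ for all $k$.*
- **II.** *It is not in regime I, and it contains all reversal domains or all exchange domains. Then $1\le\ell(\mathcal C)<\infty$ and $\delta(k)=(\gamma+o(1))/\log k$, where $\gamma_0\,\ell(\mathcal C)\le\gamma\le63\,\ell(\mathcal C)$.*
- **III.** *It is in neither regime above, and $\delta(k)>0$ for all $k$. Then $1/(32k^2)\le\delta(k)\le O(k^{-1/t})$ for some positive integer $t$.*
- **IV.** *We have $\delta(k)=0$ for all large $k$.*

It follows by combining Theorems 3.2, 3.4 and 3.5.

### 3.1 Unavoidable Domains

We first connect the two dimensions to the four families.

**Theorem 3.2.** *Let $\mathcal C$ be hereditary.*

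*(a) The following are equivalent: the pivot dimension is unbounded on $\mathcal C$; the class contains all caterpillars or all riffles; $\ell(\mathcal C)=\infty$. They imply $\delta(k)\ge1/4$ for all $k$, and $\delta(k)=1/2$ in the case of caterpillars.*

*(b) If the pivot dimension is bounded on $\mathcal C$, then $\ell(\mathcal C)\ge1$ if and only if $\mathcal C$ contains all reversal domains or all exchange domains.*

*Proof sketch.* By Ramsey's theorem, we may assume that the relative order of two groups of candidates depends only on their two bits. For single candidates, this leaves only caterpillars and riffles. In (b), any actual dependence on the bits would create a pivot of large dimension, so the groups occupy fixed intervals. ∎

**Remark 3.1.** Suppose $\mathcal C$ is given by finitely many forbidden domains, each with at most $r$ candidates. Then we can decide whether it is in regime I, in regime II, or in neither. Indeed, it contains one of the four families exactly if no forbidden domain occurs in $\mathrm{CAT}_r$, $\mathrm{RIF}_r$, $\mathrm{REV}_{r,r}$ or $\mathrm{EXC}_{r,r}$, respectively.

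### 3.2 The Logarithmic Regime

The first gap comes from a bound that holds for each individual domain and each number of candidates.

**Theorem 3.3.** *Let $\mathcal D$ have pivot dimension at most $p$, where $p\ge1$. For each integer $b\ge1$ there are at most $2^{11(p+1)b}$ rankings such that every vote in $\mathcal D$ is within relative distance $16/b$ of one of them. Hence $\bar\kappa_E(k)\le352(p+1)/\log k$ for all $k\ge2$ and all elections $E$ over $\mathcal D$.*

*Proof sketch.* The top half of a vote is close to $U_v(z)$ for many pivots $z$, so the possible top halves have a small cover. We halve recursively until there are $b$ parts. The few early splits are described precisely and the many late ones coarsely, which avoids a factor of $\log b$ in the exponent. ∎

Merges of $p+1$ lists show, by the next theorem, that the bound on $\bar\kappa_E(k)$ is optimal up to an absolute factor. For a given class, however, the pivot dimension can be too pessimistic, and the local dimension is the right parameter.

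**Theorem 3.4.** *If $\mathcal C$ is hereditary and $1\le\ell(\mathcal C)<\infty$, then $\gamma=\lim_{k\to\infty}\delta(k)\log k$ exists and $\gamma_0\,\ell(\mathcal C)\le\gamma\le63\,\ell(\mathcal C)$.*

*Proof sketch.* Cutting the votes into $b$ parts and clustering each part separately divides the score by about $b$ and multiplies $\log k$ by about $b$. This gives the limit, as in Fekete's lemma. The lower bound is an entropy estimate for arrays. For the upper bound we halve many parts jointly, using the fact that only boundedly many of them can simultaneously exceed the local dimension. ∎

### 3.3 The Polynomial Regime

The assumption of the next theorem holds for some $t$ and $s$ exactly if $\ell(\mathcal C)=0$.

**Theorem 3.5.** *Let $\mathcal C$ be a hereditary class with no $(t+1,1,s)$-array, where $t,s\ge1$. Then $\delta(k)\le4e\,(e(t+1)/k)^{1/t}$. Moreover, $\delta(2k)>0$ implies $\delta(k)\ge1/(32k^2)$.*

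The lower ends of regimes II and III cannot be improved.

**Proposition 3.6.** *The hereditary class generated by the exchange domains has $\gamma=\gamma_0$. There is also a hereditary class with $\delta(k)=\Theta(k^{-2})$.*

### 3.4 The Standard Domains

Below, each name stands for the hereditary class that it generates.

**Corollary 3.7.**

*(a) A hereditary class of Condorcet domains has $\delta(k)=1/2$ for all $k$ if it contains GS/cat, and has $\delta(k)=O(1/\log k)$ otherwise. The class of all peak-pit domains is in regime II.*

*(b) SP, SP/DF and SPOC are in regime II, all with the same $\gamma$.*

*(c) SC and, for each fixed $d$, the $d$-Euclidean domains are in regime III.*

So, for large $k$ and many candidates, SP admits more diverse elections than Euclidean domains of any fixed dimension. In contrast, the 2D and 3D domains rank above SP for eight candidates and one copy of each vote [Faliszewski et al., 2025].

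**Remark 3.2.** Our lower bounds hold already for elections with one copy of each vote of some domain in the class. Restricting Definition 2.1 to such elections therefore gives the same four regimes, with $\Theta(1/\log k)$ in place of the exact asymptotics.

**Remark 3.3.** The family GS/bal is not hereditary. Its restrictions include all caterpillars, so the class it generates is in regime I. For the family itself, with $m$ ranging over powers of two, the rate is $\Theta(1/\log k)$. Indeed, fixing the $2^j-1$ choices on the top $j$ levels determines a vote up to relative distance $2^{-j}$. The entropy bound in Section A.3, applied to the nodes of one level, gives the matching lower bound.

## 4 Computational Complexity of $k$-Kemeny

Exact computation is hard both for SP and for GS/cat [Faliszewski et al., 2025]. Additive approximation tells them apart.

**Theorem 4.1.** *Fix a hereditary class $\mathcal C$, and consider computing $\bar\kappa_E(k)$ given $k$ and an election $E$ from $\mathcal C$. In regime I, there is an $\varepsilon>0$ for which achieving additive error $\varepsilon$ is NP-hard. In the other regimes, every fixed additive error $\varepsilon>0$ is achievable in polynomial time.*

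*Proof sketch.* Outside regime I, Theorem 3.3 leaves only a constant number of essentially different votes. For hardness, we encode the vertices of a graph as nearly independent sign vectors, so that good clusterings consist mostly of triangles. We then turn the vectors into votes using a block of dummy candidates, as Faliszewski et al. [2025] do for GS/cat. ∎

## 5 Conclusions

For hereditary classes and many candidates, $k$-Kemeny diversity has only four kinds of behavior. Caterpillars and riffles are the only reasons for it not to vanish as $k$ grows, which suggests using riffles in experiments alongside caterpillars. In the logarithmic regime, the number $\gamma$ summarizes the scores without any choice of weights.

We have not found the exact value of $\gamma$ for SP. We also leave open which decay rates occur within regime III.

## A Missing Proofs

We use two known facts about set families.

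**Haussler's bound** [Haussler, 1995]. Let $0<\varepsilon\le1$ and $p\ge1$. Suppose a family of subsets of an $n$-element set has VC dimension at most $p$, and any two members differ in at least $\varepsilon n$ elements. Then it has at most $e(p+1)(2e/\varepsilon)^p$ members.

**Pajor's lemma** [Pajor, 1985]. A finite set family shatters at least as many sets as it has members.

### A.1 Proof of Theorem 3.2

In the next lemma, we compare orders on different tuples by identifying candidates that occupy the same places.

**Lemma A.1.** *For all $n\ge2$ and $r\ge1$ there is a $t$ with the following property. Let $G_1,\dots,G_t$ be disjoint $r$-tuples of candidates, and let a vote $v_\sigma$ be given for each $\sigma\in\{0,1\}^t$. Then there are indices $i_1<\dots<i_n$ and votes $u_\tau$, for $\tau\in\{0,1\}^n$, such that:*

1. *$u_\tau=v_\sigma$ for some $\sigma$ with $(\sigma_{i_1},\dots,\sigma_{i_n})=\tau$;*
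2. *the order of $u_\tau$ on $G_{i_a}$ is a function of the bit $\tau_a$ alone;*
3. *for $a<b$, its order on $(G_{i_a},G_{i_b})$ is a function of the bits $(\tau_a,\tau_b)$ alone.*

*Proof.* For an $n$-element set $I\subseteq[t]$, the *record* of $\sigma$ on $I$ consists of $\sigma|_I$ and the order of $v_\sigma$ on $(G_i)_{i\in I}$. Color $I$ by the set of all its records. The number of colors depends only on $n$ and $r$. By Ramsey's theorem, for any $L$ and large enough $t$, there is a set $H$ of $2L$ indices whose $n$-element subsets all have the same color.

Take a string $\sigma^*$ that alternates $0,1,0,1,\dots$ along $H$, and cut $H$ into $L$ consecutive couples. For large $L$, the pigeonhole principle and Ramsey's theorem give $n$ couples on which $v_{\sigma^*}$ is homogeneous. That is, it induces the same order on the tuples of each couple, and the same order on the tuples of each two couples.

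Given $\tau$, pick from the $a$-th of these couples the index where $\sigma^*$ equals $\tau_a$. The record of $\sigma^*$ on the picked set consists of $\tau$ and an order satisfying conditions 2 and 3, with functions that do not depend on $\tau$. Any one fixed $n$-element subset of $H$ has all of these $2^n$ records. ∎

**Part (a).** Suppose the pivot dimension is unbounded. Take a pivot that shatters $t$ candidates, and let $v_\sigma$ put the $i$-th of them above the pivot exactly if $\sigma_i=1$. Apply Lemma A.1 with $r=1$. Each $u_\tau$ ranks the candidates with bit $1$ above those with bit $0$. Each of these two sets is listed in increasing or in decreasing order of indices, and the two directions do not depend on $\tau$.

Opposite directions give $\mathrm{CAT}_n$, and equal directions give $\mathrm{RIF}_n$. One outcome occurs for infinitely many $n$, and hence, by heredity, for all $n$.

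Large caterpillars and riffles have arrays with any given parameters. Put the sets $Z_i$ at the end of the axis, and let $S$ consist of them and of the sets $A_{ij}$ with $\sigma_{ij}=1$. In turn, a $(1,d,1)$-array gives pivot dimension at least $d$. This proves the equivalence.

For the bound on $\delta$, let $v$ be the vote of a uniformly random $S\subseteq C$. It orders each pair against the axis with probability $\beta$, where $\beta=1/2$ for caterpillars and $\beta=1/4$ for riffles. So its expected relative distance from any fixed center is at least $\beta$.

Moving one candidate into or out of $S$ changes this distance by at most $2/m$. By the bounded differences inequality, $v$ is closer than $\beta-\varepsilon$ to one of $k$ given centers with probability at most $ke^{-\varepsilon^2m/2}$. Thus $\delta(k)\ge\beta$. Removing repeated votes does not affect this: in a caterpillar each vote arises twice, and in a riffle only the axis is repeated, $m+1$ times.

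Finally, $\delta(k)\le1/2$ always holds, because the relative distances from a vote to a ranking and to its reverse sum to $1$.

**Part (b).** Both $\mathrm{REV}_{t,2s}$ and $\mathrm{EXC}_{t,s}$ have $(t,1,s)$-arrays.

Conversely, let the pivot dimension be at most $p$, let $\ell(\mathcal C)\ge1$, and fix $n\ge p+2$. Apply Lemma A.1 to a $(t,1,n^2)$-array, where $G_i$ lists $A_{i1}$ and then $Z_i$. Rename the resulting tuples $G_1,\dots,G_n$. For $a<b$, whether the $x$-th member of $G_a$ is above the $y$-th member of $G_b$ is a Boolean function $f(x,y,\tau_a,\tau_b)$.

Suppose $f(x,y,\xi,0)\ne f(x,y,\xi,1)$ for some bit $\xi$. Then, in the votes with $\tau_1=\xi$, the $x$-th member of $G_1$ is a pivot that shatters the $y$-th members of $G_2,\dots,G_n$. This is impossible, since $n-1>p$. The symmetric argument, with a pivot in $G_n$, excludes dependence on the other bit. So $f=f(x,y)$.

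Now let $y$ be an $A$-place and $y'$ a $Z$-place. If $f(x,y)\ne f(x,y')$, then the corresponding two members of $G_2$ stay on fixed, opposite sides of the $x$-th member of $G_1$. But their order changes with $\tau_2$, a contradiction. Hence $f$ does not depend on $y$, and symmetrically it does not depend on $x$. So the tuples occupy fixed consecutive intervals, and each independently takes one of two internal orders.

By the Erdős–Szekeres theorem, there are $n$ of the $A$-places on which these two orders are equal or opposite, and likewise $n$ of the $Z$-places. If the orders are opposite on either set, keeping only that set in each tuple gives $\mathrm{REV}_{n,n}$. Otherwise, keeping both sets gives $\mathrm{EXC}_{n,n}$. One outcome occurs for infinitely many $n$, and heredity gives the whole family. ∎

### A.2 Proof of Theorem 3.3

Let $X\subseteq C$ have $n$ elements, let $0\le j<n$ and $0<\eta\le1$, and let $T$ consist of the top $j$ members of $X$ in a vote $v$. We make two observations.

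**(O1)** At least $\eta n/4$ pivots $z\in X$ satisfy $|(U_v(z)\cap X)\,\triangle\,T|\le\eta n/4$. Indeed, at least $\lfloor\eta n/4\rfloor+1$ integers in $[0,n-1]$ are within $\eta n/4$ of $j$. We call such pivots *accurate* for $v$.

**(O2)** If $T'\subseteq X$ has $j$ elements, then at most $n|T\triangle T'|/2$ pairs $x\in T'$, $y\in X\setminus T'$ have $y\succ x$ in $v$. Indeed, each such pair has $x\in T'\setminus T$ or $y\in T\setminus T'$, and both sets have size $|T\triangle T'|/2$.

**Lemma A.2.** *Let $\mathcal D$ have pivot dimension at most $p$, and fix $X$, $j$ and $\eta$. There are at most $(32/\eta)^{p+1}$ subsets of $X$ of size $j$ such that, for each $v\in\mathcal D$, its set $T$ differs from one of them in at most $\eta n$ elements.*

*Proof.* Take a maximal collection of votes whose sets $T$ pairwise differ in more than $\eta n$ elements, and let $N$ be its size. By (O1), some pivot $z$ is accurate for at least $\eta N/4$ of them. Their sets $U_v(z)\cap X$ pairwise differ in more than $\eta n/2$ elements. Haussler's bound gives
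$$N\le\frac4\eta\,e(p+1)\Big(\frac{4e}\eta\Big)^p\le\Big(\frac{32}\eta\Big)^{p+1}.$$
By maximality, the sets $T$ of the collection are as required. ∎

Given an ordered partition of $C$, a *cross inversion* of $v$ is a pair of candidates from different parts that $v$ orders against the partition.

**Lemma A.3.** *Let $\mathcal D$ have pivot dimension at most $p$. Let $1\le b\le m$, $q=\lceil m/b\rceil$ and $0<\eta\le1$. There are at most $(2^{11}/\eta)^{(p+1)b}$ ordered partitions of $C$ into $b$ parts, each of size $\lfloor m/b\rfloor$ or $q$, such that every $v\in\mathcal D$ has at most $\eta bq^2/2$ cross inversions with one of them.*

*Proof.* Fix the sizes of the parts and split $C$ recursively. A set $X$ that is to form $a\ge2$ parts is split into an upper set for $\lceil a/2\rceil$ parts and a lower set for $\lfloor a/2\rfloor$ parts. Given $v$, we choose the upper set from the family of Lemma A.2 with precision $\eta/a^2$. This family depends on $X$ and on the required size, but not otherwise on $v$.

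Since $|X|\le aq$, by (O2) each split creates at most $\eta q^2/2$ cross inversions. There are $b-1$ splits.

Each split has at most $(32a^2/\eta)^{p+1}$ outcomes. Let $S(b)$ be the sum of $\log a$ over all splits. Then $S(1)=0$ and $S(b)=\log b+S(\lceil b/2\rceil)+S(\lfloor b/2\rfloor)$. As $b^2\le8\lceil b/2\rceil\lfloor b/2\rfloor$ for $b\ge2$, induction gives $S(b)\le3b-3-\log b$. So the number of partitions is at most $\big((32/\eta)^b\,2^{6b}\big)^{p+1}$. ∎

To prove the theorem for $b\le m$, take $\eta=1$ and one ranking consistent with each partition. Counting also the pairs inside the parts, each vote is within $bq^2\le4m^2/b$ swaps of one of these rankings. This is relative distance at most $16/b$.

For $b>m$, use $m$ parts. Each split then creates at most $1/2$ cross inversions, hence none, and the cover is exact.

For the last claim, take $b=\lfloor\log k/(11(p+1))\rfloor$. If $b=0$, the claim is trivial. Otherwise $b\ge\log k/(22(p+1))$. ∎

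### A.3 Proof of Theorem 3.4

Let $d=\ell(\mathcal C)$. By Theorem 3.2, the pivot dimension is at most some $p$. So $\delta(k)=O(1/\log k)$ by Theorem 3.3.

**Existence of the limit.** Fix $k_0\ge2$, $b\ge1$ and $\eta\in(0,1]$. Group the votes of an election from $\mathcal C$ by the partitions of Lemma A.3. The restriction of a group to one of its parts is again an election from $\mathcal C$. As $m\to\infty$, it therefore has $k_0$ centers with relative score at most $\delta(k_0)+o(1)$.

For each group, use all $k_0^b$ concatenations of these centers, so that each vote can pick its best center separately in each part. Pairs inside the parts make up a fraction $1/b+o(1)$ of all pairs, and cross inversions contribute at most $\eta/b+o(1)$. Hence
$$\delta(k)\le\frac{\delta(k_0)+\eta}b\quad\text{whenever}\quad\log k\ge b\Big(\log k_0+(p+1)\log\frac{2^{11}}\eta\Big).$$
Choosing the largest admissible $b$ for each $k$ gives
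$$\limsup_{k\to\infty}\delta(k)\log k\le(\delta(k_0)+\eta)\Big(\log k_0+(p+1)\log\frac{2^{11}}\eta\Big).$$
Set $\eta=(\log k_0)^{-2}$. Since $\delta(k_0)=O(1/\log k_0)$, the right side is $\delta(k_0)\log k_0+o(1)$ as $k_0\to\infty$. So the upper limit is at most the lower limit.

**Lower bound.** Let $\alpha$ attain the maximum that defines $\gamma_0$. Fix $k\ge2$ and let $t=\lceil\log k/(d(1-h(\alpha)))\rceil$. From a $(t,d,ds)$-array, keep the sets $Z_i$, $s$ members of each $A_{ij}$, and one vote for each $\sigma$. The resulting election $E$ has $m=2tds$ candidates.

Fix $k$ centers. Let $\sigma$ be uniformly random, and let $W$ be the index of a center closest to its vote. Let $e_{ij}(W)\le1/2$ be the conditional probability of the less likely value of $\sigma_{ij}$. Let $\bar e$ be the average of $\mathbb E\,e_{ij}(W)$ over $i$ and $j$. By subadditivity of entropy and concavity of $h$,
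$$td-\log k\le H(\sigma\mid W)\le\sum_{i,j}\mathbb E\,h(e_{ij}(W))\le td\,h(\bar e).$$
So $\bar e\ge\alpha$.

The bit $\sigma_{ij}$ determines the order of each of the $ds^2$ pairs in $A_{ij}\times Z_i$. Given $W$, the center errs on each such pair with probability at least $e_{ij}(W)$. Therefore
$$\bar\kappa_E(k)\ge\frac{td\cdot ds^2\cdot\alpha}{m^2/2}=\frac\alpha{2t}\ge\frac{\gamma_0d}{\log k+d}.$$
Letting $s\to\infty$ and then $k\to\infty$ gives $\gamma\ge\gamma_0d$.

**Upper bound.** We first show that random candidates can be replaced by blocks.

**Lemma A.4.** *Fix $N$, $r$, $s$ and $\theta>0$. Consider $N$ votes over $m$ candidates, and independent random candidates $y_1,\dots,y_r$, each uniform on a set of size at least $\theta m$. With probability tending to $1$ uniformly as $m\to\infty$, the $y_i$ are distinct and there are disjoint $s$-element sets $Y_1,\dots,Y_r$ such that each of the votes ranks $Y_i\succ Y_j$ whenever it ranks $y_i\succ y_j$.*

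*Proof.* Cut each vote into $g=\lceil m^{1/(2N)}\rceil$ intervals of length at most $\lceil m/g\rceil$. A *cell* is an intersection of $N$ intervals, one from each vote.

Some $y_i$ lies in a cell with fewer than $s$ members with probability at most $rsg^N/(\theta m)=o(1)$. Some two of the $y_i$ share an interval in some vote with probability at most $r^2N\lceil m/g\rceil/(\theta m)=o(1)$. If neither happens, choose each $Y_i$ inside the cell of $y_i$. ∎

For a partition $X_1,\dots,X_b$ of $C$, let $T_i(v)$ consist of the top $\lfloor|X_i|/2\rfloor$ members of $X_i$ in $v$. Define
$$\rho(u,v)=\frac1b\sum_{i=1}^b\frac{|T_i(u)\triangle T_i(v)|}{|X_i|}.$$

**Lemma A.5.** *Let $\eta\in\{1/4,1/16,1/64,\dots\}$. The following holds for all large enough $b$, and then all large enough $m$. If $\mathcal D\in\mathcal C$ has $m$ candidates and each $X_i$ has at least $m/(2b)$ members, then every set of votes from $\mathcal D$ with pairwise $\rho$-distances above $\eta$ has fewer than $(8/\eta)^{3db}$ members.*

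*Proof.* Choose $t$ and $s$ such that $\mathcal C$ has no $(t,d+1,s)$-array. Put
$$N=(8/\eta)^{3db},\qquad K=(8/\eta)^{2db},\qquad q=16d/\eta^2.$$
Suppose there are $N$ such votes. From each $X_i$, draw a pivot $z_i$ and candidates $x_{i1},\dots,x_{iq}$, all independently and uniformly. The *trace* of a vote is the set $\{(i,j):x_{ij}\succ z_i\}\subseteq[b]\times[q]$.

Call a vote *served* if every $z_i$ is accurate for it within $X_i$. By (O1), the expected number of served votes is at least $N(\eta/4)^b\ge2K$. So, with probability at least $K/N$, at least $K$ votes are served.

Condition on such pivots and fix $K$ served votes. For any two of them, the sets $U_v(z_i)\cap X_i$ differ in a fraction of $X_i$ whose average over $i$ exceeds $\eta/2$. The two votes therefore have equal traces with probability at most
$$e^{-qb\eta/2}=e^{-8db/\eta}\le K^{-2},$$
where we used $\ln(8/\eta)\le2/\eta$. By the union bound, all $K$ traces are distinct with conditional probability at least $1/2$.

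Thus we see $K$ distinct traces with probability at least $K/(2N)$, a bound independent of $m$. For large $m$, some outcome has this property and also satisfies the conclusion of Lemma A.4. Fix it.

By Pajor's lemma, the traces shatter at least $K$ subsets of $[b]\times[q]$. A shattered set cannot have more than $d$ elements in each of $t$ rows, since the blocks from Lemma A.4 would then form a $(t,d+1,s)$-array. To count the shattered sets, choose $t$ rows that include all the exceptional ones. Using $\sum_{j\le d}\binom qj\le(eq/d)^d$ for the other rows, we get
$$(64/\eta^2)^{db}=K\le(b\,2^q)^t\,(16e/\eta^2)^{db}.$$
Since $16e<64$, this fails for large $b$. ∎

Now fix $J\ge1$. Let $b_0$ be large, put $B=2^Jb_0$, and let $m\to\infty$. We assign a center to each vote in three steps.

1. Apply Lemma A.3 with $b_0$ parts and $\eta=2^{-J}$. There are at most $2^{(p+1)(11+J)b_0}$ outcomes. The cross inversions contribute relative distance at most $1/B+o(1)$.

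2. For $i=J,J-1,\dots,1$, the current partition has $b=B/2^i$ parts of size $m/b+O(1)$. Fix for this partition a maximal set of votes with pairwise $\rho$-distances above $4^{-i}$. Our vote is within $4^{-i}$ of some member, and we halve all the parts as that member does. By Lemma A.5, there are at most $2^{3db(3+2i)}$ outcomes. By (O2), the new cross inversions contribute at most $4^{-i}/b+o(1)=2^{-i}/B+o(1)$.

3. Order each of the final $B$ parts in a fixed way. This contributes at most $1/B+o(1)$.

Since $\sum_{i\ge1}2^{-i}(3+2i)=7$, we obtain $\delta(k)\le3/B$ for $\log k=21dB+(p+1)(11+J)b_0$. Letting $b_0\to\infty$ gives $\gamma\le63d+3(p+1)(11+J)2^{-J}$. Letting $J\to\infty$ completes the proof. ∎

### A.4 Proof of Theorem 3.5

Both claims use the following observation. Fix $N$, $\varepsilon>0$ and a block size. Suppose that, for arbitrarily large $m$, some domain in $\mathcal C$ has $N$ votes with pairwise relative distances above $\varepsilon$. Draw $r$ random pairs of candidates, where $r$ is large in terms of $N$ and $\varepsilon$.

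By Hoeffding's inequality, with probability at least $1/2$, every two of the votes disagree on at least $\varepsilon r/2$ of these pairs. By Lemma A.4, for large $m$ there is such an outcome in which the $2r$ candidates can also be replaced by disjoint blocks.

**Upper bound.** Let $\varepsilon=4e(e(t+1)/k)^{1/t}$. We may assume $\varepsilon<1$. Suppose the observation applies with $N=k+1$ and block size $s$. The votes cannot realize all orientations of $t+1$ sampled pairs, as this would give a $(t+1,1,s)$-array. Haussler's bound then yields
$$k+1\le e(t+1)(4e/\varepsilon)^t=k,$$
a contradiction. So, for large $m$, a maximal set of votes with pairwise relative distances above $\varepsilon$ has at most $k$ members. Using them as centers gives $\delta(k)\le\varepsilon$.

**Lower bound.** Let $0<\varepsilon<\delta(2k)$. By the same maximality argument, the observation applies with $N=2k$ and any block size $w$. Select at most $2k-1$ sampled pairs that still distinguish all the votes. To do so, repeatedly add a pair that distinguishes two votes not yet distinguished.

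Restricting to the blocks of these pairs gives $2k$ votes over at least $2w$ and at most $4kw$ candidates, with pairwise swap distances at least $w^2$. A center is closer than $w^2/2$ to at most one vote. So, for any $k$ centers, the average distance is at least $w^2/4$. Dividing by $(4kw)^2/2$ and letting $w\to\infty$ gives $\delta(k)\ge1/(32k^2)$. ∎

### A.5 Proof of Proposition 3.6

The first class has pivot dimension and local dimension $1$, so its limit exists and $\gamma\ge\gamma_0$. Each of its domains has consecutive groups of sizes $x_im$, where $\sum_ix_i=1$. A vote is described by one bit per group. An error in bit $i$ costs at most $(x_im)^2/4$ swaps.

Fix $\theta>0$, let $K$ be large, and put $y_i=Kx_i$. As $m\to\infty$, an error in bit $i$ costs relative distance at most $(1+o(1))\,y_i^2/(2K^2)$. Call $y_i^2$ the *penalty* of this error. We describe each vote approximately, as follows.

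- If $y_i\le2\gamma_0$, we ignore the bit. The penalty is at most $2\gamma_0y_i$.
- If $y_i\ge1$, we store the bit, using at most $y_i$ bits of description.
- We sort the other indices into $O_\theta(1)$ buckets of the form $y\le y_i<(1+\theta)y$, where $y=2\gamma_0(1+\theta)^j<1$.

Consider a bucket with $n$ indices, so that $n\le K/(2\gamma_0)$. Choose $\alpha\in(0,1/2)$ with $1-h(\alpha)=y$. The cube $\{0,1\}^n$ can be covered by $2^{n(1-h(\alpha))+O_\theta(\log(n+1))}$ Hamming balls of radius $\alpha n$ [Cohen et al., 1997], and we store the index of a ball. Since $\alpha y\le2\gamma_0$, the penalty of the bucket is at most
$$\alpha n(1+\theta)^2y^2\le2\gamma_0(1+\theta)^2\,ny.$$

As $\sum_iy_i=K$, the description has at most $K+O_\theta(\log K)$ bits and total penalty at most $2\gamma_0(1+\theta)^2K$. Taking one center per description gives $\delta(2^{K+O_\theta(\log K)})\le(1+\theta)^2\gamma_0/K$. Hence $\gamma\le\gamma_0$.

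For the second claim, generate a class from the exchange domains, keeping only the votes that exchange at most one group. As centers, take the base ranking and the rankings that exchange one of the $k-1$ largest groups. Every other group has at most $m/k$ members, so $\delta(k)\le1/(2k^2)$. With $k$ equal groups there are $k+1$ votes at pairwise relative distances at least $1/(2k^2)$, so $\delta(k)>0$ for all $k$. Theorem 3.5 gives the matching lower bound. ∎

### A.6 Proof of Corollary 3.7

Suppose a pivot $z$ shatters $\{x,y\}$. Then the orders $xzy$ and $yzx$ occur, as do an order with $z$ first and an order with $z$ last. So each of the three candidates occurs both first and last. Hence peak-pit domains, and SP in particular, have pivot dimension at most $1$.

SP also contains all exchange domains. If the $i$-th group has halves $A_i$ and $B_i$, use the axis $A_t,\dots,A_1,B_1,\dots,B_t$, with each half ranked from the middle of the axis outward. This is a block version of the aligned votes of Faliszewski et al. [2025]. So both SP and the peak-pit class are in regime II.

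**(a)** The domain $\mathrm{RIF}_3$ contains $c_1c_2c_3$, $c_2c_3c_1$ and $c_3c_1c_2$, so it is not Condorcet. The claim follows from Theorems 3.2 and 3.3.

**(b)** Both SP/DF and SPOC contain SP. Ignoring $a$ candidates when choosing the centers adds at most $2a/m$ to the relative score. Deleting one leaf at each end turns SP/DF into SP, so these two classes have the same function $\delta$.

For SPOC, cut the cycle into $b$ nearly equal arcs, and group the votes by the arc that contains their last candidate. Once that arc is deleted, the votes of its group are single-peaked on the remaining path. Therefore
$$\delta_{\rm SP}(bk)\le\delta_{\rm SPOC}(bk)\le\delta_{\rm SP}(k)+2/b.$$
Taking $b=\lceil\log^2k\rceil$ shows that SPOC is in regime II with the same $\gamma$.

**(c)** Two pairs of candidates have at most three joint orientations in an SC domain. Likewise, $d+1$ bisecting hyperplanes cut $\mathbb R^d$ into fewer than $2^{d+1}$ regions. So Theorem 3.5 applies with $t=1$ and $t=d$, respectively.

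To exclude regime IV, place $m$ equally spaced candidates and $k+1$ nearly equally spaced voters on one segment. The election is both SC and Euclidean, and its votes have pairwise relative distances bounded away from zero as $m\to\infty$. ∎

### A.7 Proof of Theorem 4.1

**Algorithm.** Outside regime I, the pivot dimension is bounded. Greedily choose a maximal set of input votes with pairwise relative distances above $\varepsilon$. By Theorem 3.3, applied with radius $\varepsilon/2$, its size is bounded in terms of $\mathcal C$ and $\varepsilon$. Replacing each vote by a nearest chosen one changes $\bar\kappa_E(k)$ by at most $\varepsilon$.

Identical votes may be assumed to share a center, so only a constant number of clusterings remains to be tried. For each cluster we use the polynomial-time $(1+\varepsilon)$-approximation of the Kemeny score [Kenyon-Mathieu and Schudy, 2007]. The total additive error is at most $2\varepsilon$.

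**Hardness.** Petrank [1994] proved the following for three-dimensional matching with a bounded number of triples per element. It is NP-hard to distinguish instances with a perfect matching from those where every matching misses a fixed positive fraction of the elements.

*From triples to triangles.* We use the gadget of Garey and Johnson [1979]. For each triple $\{a,b,c\}$, add nine new vertices. Form the triangles $aa'a''$ and $a'a''a^*$, the analogous ones for $b$ and $c$, and the triangle $a^*b^*c^*$. A perfect matching gives a partition of this graph into triangles.

Conversely, disjoint triangles that cover all nine new vertices of a gadget cover, within it, all or none of $a,b,c$. So a triangle packing that misses $y$ vertices gives a matching that misses at most $4y$ elements.

Hence, for some constants $\Delta$ and $\eta>0$, the following is NP-hard. Given a graph with $n=3k$ vertices and maximum degree at most $\Delta$, distinguish whether it has $k$ disjoint triangles or at most $(1-\eta)k$.

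*From vertices to vectors.* Properly color the edges with colors $1,\dots,2\Delta$, and put $R=200\Delta$. Construct $9$-wise independent uniform signs $y_v$, one per vertex, on a uniform sample space $\Omega$ of polynomial size [Alon et al., 1986].

Define vectors $x_v$ with coordinate set $\Omega\times[R]$ by $x_v(\omega,j)=y_v(\omega)$, with one exception. For each edge $uv$ of color $j$, where $u<v$, set $x_v(\omega,j)=y_u(\omega)$. Averaging over coordinates, $\mathbb E\,x_ux_v$ is $1/R$ for adjacent vertices and $0$ for other distinct vertices.

For a vertex set $F$ of size $f$, let $g(F)=\mathbb E\,\big|\sum_{v\in F}x_v\big|$. Any three signs satisfy $|a+b+c|=(3+ab+bc+ca)/2$. So, if $f=3$ and $F$ spans $e(F)$ edges, then
$$g(F)=\frac32+\frac{e(F)}{2R}.$$
For every other size, $g(F)\le(f+3)/4$:

- For $f\le1$, this is immediate.
- For $f=2,4,5,6,7,8,9$, independent signs give $1,\frac32,\frac{15}8,\frac{15}8,\frac{35}{16},\frac{35}{16},\frac{315}{128}$. Each is at least $1/8$ below the bound. The exceptional coordinates add at most $9\cdot2\Delta/R<1/8$.
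- For $f\ge10$, the Cauchy–Schwarz inequality gives $g(F)\le\sqrt{f(1+\Delta/R)}\le(f+3)/4$.

Let $g^*$ be the maximum of $\sum_ig(F_i)$ over partitions of the vertices into $k$ possibly empty sets. We have $\sum_i(|F_i|+3)/4=3k/2$. So a partition in which $T$ of the sets are triangles has value at most $3k/2+(2k+T)/(2R)$, with equality if $T=k$. The two cases are thus separated in $g^*$ by at least $\beta n$, where $\beta=\eta/(6R)$.

*From vectors to votes.* Let $L=|\Omega|R$ and $Q=\lceil2/\beta\rceil$. The axis lists one candidate for each coordinate, followed by $QL$ dummies. Vertex $v$ casts the caterpillar or riffle vote, whichever $\mathcal C$ provides, whose set $S$ consists of the dummies and the coordinates where $x_v=1$. In both domains, the dummies keep a fixed order and separate the positive coordinates from the negative ones.

For a cluster $F$, the pairs consisting of a coordinate and a dummy cost at least $QL^2(|F|-g(F))/2$ under any center. The center that places each coordinate on its majority side of the dummies attains this. It pays at most $|F|L^2/2$ for all other pairs. Therefore the unnormalized $k$-Kemeny score lies between
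$$QL^2(n-g^*)/2\qquad\text{and}\qquad QL^2(n-g^*)/2+nL^2/2.$$

The two cases differ by at least $nL^2(Q\beta-1)/2\ge nL^2/2$. Since $m=(Q+1)L$, they differ in $\bar\kappa_E(k)$ by at least the constant $(Q+1)^{-2}$. Any additive error below half of this constant distinguishes them. ∎
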